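# MINIMIZING CONDITION NUMBERS BY LINEAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega$ be a compact convex set of symmetric positive semidefinite $n\times n$ matrices that contains a positive definite matrix but not the null matrix, and let $\kappa^*$ be the least condition number on $\Omega$. Maréchal and Ye showed that a minimizer can be approximated by solutions of nonsmooth convex programs over $\Omega$. We show that minimizing *linear* functions over $\Omega$ is enough, and we count the subproblems. For $0<\varepsilon\le1$, a deterministic algorithm finds a matrix of $\Omega$ with condition number at most $(1+\varepsilon)\kappa^*$ after $O(n\varepsilon^{-2}+n\log\log(16\kappa^*))$ exact linear minimizations. Small errors in the subproblems affect the accuracy but not this count. For fixed $\kappa^*$ and $\varepsilon\to0$, the count is at most $(8+o(1))n\varepsilon^{-2}$ if $\kappa^*>1$ and $(16+o(1))n\varepsilon^{-2}$ if $\kappa^*=1$. When $n$ is large in terms of $\varepsilon$, no deterministic method that accesses $\Omega$ only by linear minimization can lower either constant in the worst case.

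**Key words.** condition numbers, linear minimization oracle, barrier functions, oracle complexity, exact and inexact approximations

**AMS subject classifications.** 90C26, 90C22, 90C60

## 1. Introduction.

This paper is concerned with the problem

$$(\mathscr P)\quad\left|\begin{array}{ll}\text{minimize}&\kappa(A)\\ \text{subject to}&A\in\Omega.\end{array}\right.$$

Here $n\ge2$, the eigenvalues of $A$ are $\lambda_1(A)\ge\dots\ge\lambda_n(A)$, and $\kappa(A)=\lambda_1(A)/\lambda_n(A)$, with $\kappa(A)=\infty$ for singular $A\ne0$. The set $\Omega$ is always assumed *admissible*: it is a compact convex subset of the positive semidefinite cone $S_n^+$, it contains a positive definite matrix, and $0\notin\Omega$. The optimal value is denoted by $\kappa^*$.

*Example* 1.1. In the covariance calibration problem described in [14], one may have $\Omega=\operatorname{co}\{Q_1,\dots,Q_m\}$. In experimental design [16], $\Omega$ is the convex hull of the matrices $f(x)f(x)^\top$, where $x$ ranges over a design space. Minimizing $\langle G,\cdot\rangle$ over $\Omega$ amounts to comparing $m$ inner products in the first case, and to minimizing $f(x)^\top Gf(x)$ in the second.

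Maréchal and Ye [14] introduced the nonsmooth convex programs

$$(\mathscr P_p)\quad\left|\begin{array}{ll}\text{minimize}&\lambda_1(A)^{p+1}/\lambda_n(A)^p\\ \text{subject to}&A\in\Omega.\end{array}\right.$$

They proved that, as $p\to\infty$, cluster points of exact solutions solve $(\mathscr P)$, as do cluster points of inexact solutions with vanishing tolerances [14, Theorems 5.1 and 5.2]. They gave no rate and left the design of an algorithm open. A rate in $p$ is easy to supply.

PROPOSITION 1.1. *If $p>0$ and $A$ solves $(\mathscr P_p)$, then $\kappa(A)\le(1+1/p)\kappa^*$.*

*Proof.* The matrix $A$ is positive definite. Let $X$ solve $(\mathscr P)$. Since $\lambda_1$ is convex and $\lambda_n$ is concave, the function
$$t\mapsto(p+1)\log\big((1-t)\lambda_1(A)+t\lambda_1(X)\big)-p\log\big((1-t)\lambda_n(A)+t\lambda_n(X)\big)$$
attains its minimum on $[0,1]$ at $0$. Differentiating there gives $(p+1)\lambda_1(X)/\lambda_1(A)-p\lambda_n(X)/\lambda_n(A)\ge1$, which implies the claim. ∎

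Lu and Pong [12] showed that $(\mathscr P)$ is even equivalent to a single convex program. With either approach, a convex problem involving both $\Omega$ and the extreme eigenvalues remains to be solved. We use only the subproblems

$$(\mathscr L_G)\quad\left|\begin{array}{ll}\text{minimize}&\langle G,X\rangle:=\operatorname{tr}(GX)\\ \text{subject to}&X\in\Omega,\end{array}\right.$$

with $G$ symmetric, and we ask how many are needed to find $A\in\Omega$ with $\kappa(A)\le(1+\varepsilon)\kappa^*$.

Several known results bear on this question. General cutting-plane methods [11] work in a space of dimension of order $n^2$, and give bounds of order $n^2$ times logarithmic factors. Elbassioni and Makino [6] optimize $\lambda_1$ alone, or $\lambda_n$ alone, with $O(n\varepsilon^{-2})$ linear subproblems plus $n$ times a logarithmic term. Jansen [9] treats simultaneous upper and lower scalar constraints, which for diagonal matrices and a given target value takes $O(n\varepsilon^{-2}\log(n/\varepsilon))$ subproblems. For finitely generated cones, Jambulapati et al. [8] solve $(\mathscr P)$ with a number of packing semidefinite programs nearly proportional to $\kappa^*$. Their aim is a small number of matrix-vector products, and their bounds are not comparable with ours.

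The closest work is the barrier method of Batson, Spielman, and Srivastava [2], extended to arbitrary rank by de Carli Silva, Harvey, and Sato [4]. It approximates a *known* matrix of $\Omega$ with $(16+o(1))n\varepsilon^{-2}$ linear subproblems. This solves $(\mathscr P)$ when $\kappa^*=1$, because the target is then a multiple of the identity. When $\kappa^*>1$, the target is the unknown solution.

We prove that $O(n\varepsilon^{-2}+n\log\log(16\kappa^*))$ subproblems suffice for every admissible $\Omega$, with no prior information about $\Omega$ or $\kappa^*$. To our knowledge, no published bound for $(\mathscr P)$ in this model is both linear in $n$ and polylogarithmic in $\kappa^*$. For fixed $\kappa^*>1$ and $\varepsilon\to0$, the leading term is $8n\varepsilon^{-2}$. This is half of what [2, 4] give when an optimal solution is supplied in advance, and it is optimal for deterministic methods in high dimension. Cutting-plane bounds remain better when $\varepsilon$ is much smaller than $n^{-1/2}$.

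The main difficulty is that the lower barrier of [2] tests each step against an indefinite matrix. If one knows only that $I\preceq X\preceq\kappa^*I$ for the scaled optimum $X$, a direct estimate of the negative part loses a factor $\kappa^*$. We add a logarithmic determinant to the barrier, which pays for the negative part. A preliminary phase makes the total variation of this determinant a lower order term.

The upper barrier is taken from [2, 4]. Choosing the barrier position by a normalizing equation follows [1, 6, 7], and logarithmic potentials appear in [6, 7]. The preliminary phase adapts the determinant argument of ellipsoidal rounding [10].

Section 2 collects tools. Section 3 describes the preliminary phase, and section 4 analyzes the barrier iteration. The exact and inexact approximation theorems are proved in section 5, and the lower bounds in section 6.

## 2. Preliminaries.

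We count only subproblems $(\mathscr L_G)$. The remaining work consists of matrix arithmetic, eigendecompositions, and monotone scalar equations, all assumed exact. Logarithms are natural unless a base is shown. In sections 3–5, the constants in $O(\cdot)$ are absolute.

### 2.1. Matrix tools.

LEMMA 2.1. *Let $M\succ0$, $X\succeq0$, and $x=\langle M^{-1},X\rangle$. Then*

(i) $1+x\le\det(M+X)/\det M\le(1+x/n)^n$;

(ii) $\operatorname{tr}(M+X)^{-1}\le\operatorname{tr}M^{-1}-\langle M^{-2},X\rangle/(1+x)$;

(iii) *if $x<1$, then $M-X\succ0$ and* $\operatorname{tr}(M-X)^{-1}\le\operatorname{tr}M^{-1}+\langle M^{-2},X\rangle/(1-x)$.

*Proof.* The eigenvalues of $W=M^{-1/2}XM^{-1/2}$ are nonnegative and sum to $x$. This gives (i). It also gives $(I+W)^{-1}\preceq I-W/(1+x)$ and, when $x<1$, $(I-W)^{-1}\preceq I+W/(1-x)$. Taking inner products with $M^{-1}$ yields (ii) and (iii). ∎

The next lemma is the upper barrier of [2, 4], in the normalization that we need.

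LEMMA 2.2. *Let $A_0$ be symmetric, $u_0>\lambda_1(A_0)$, and $\tau:=\operatorname{tr}(u_0I-A_0)^{-1}<1$. For $t\ge1$, define recursively*
$$u_t=u_0+\frac t{1-\tau},\quad N_t=u_tI-A_{t-1},\quad U_t=(1-\tau)\frac{N_t^{-2}}{\operatorname{tr}N_t^{-2}}+N_t^{-1},\quad A_t=A_{t-1}+X_t,$$
*where $X_t\succeq0$ is any matrix with $\langle U_t,X_t\rangle\le1$. Then $N_t\succ0$, $U_t\succ0$, $\operatorname{tr}U_t\le1$, and $\lambda_1(A_t)<u_t$.*

*Proof.* Suppose inductively that $u_{t-1}I-A_{t-1}\succ0$ and that its inverse has trace at most $\tau$. Put $\Delta=1/(1-\tau)$. The eigenvalues $z$ of $N_t$ exceed $\Delta$ and satisfy $1/(z-\Delta)\ge1/z+\Delta/z^2$. Hence
$$\operatorname{tr}N_t^{-1}+\Delta\operatorname{tr}N_t^{-2}\le\tau,$$
and in particular $\operatorname{tr}U_t\le1$. Let $x=\langle N_t^{-1},X_t\rangle$. The condition on $X_t$ gives $x<1$ and $\langle N_t^{-2},X_t\rangle\le(1-x)\Delta\operatorname{tr}N_t^{-2}$. Lemma 2.1(iii) completes the induction. ∎

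### 2.2. Linear subproblems.

Let $K=\{tX\mid t\ge0,\ X\in\Omega\}$, which is a convex cone, and let $\mu=\min_{X\in\Omega}\lambda_1(X)>0$. A *$\delta$-solution* of $(\mathscr L_G)$ is a point of $\Omega$ whose value exceeds the minimum by at most $\delta$. To treat the exact and inexact cases together, we fix
$$\delta\in[0,\mu],\qquad\rho:=1+\delta/\mu\in[1,2].$$
These numbers appear only in the analysis.

DEFINITION 2.1. *Let $Z,U\succ0$ with $\operatorname{tr}U\le1$. The query $(Z,U)$ computes a $\delta$-solution $Y$ of $(\mathscr L_{U-Z})$. If $\langle U-Z,Y\rangle\le0$, the query succeeds and returns $Y/\langle U,Y\rangle$. Otherwise it fails.*

LEMMA 2.3. *A successful query returns $X\in K$ with $\langle U,X\rangle=1\le\langle Z,X\rangle$. If the query fails, then*
$$\langle Z,X\rangle\le\rho\lambda_1(X)\quad\text{for all }X\in K,\qquad\text{and}\qquad\operatorname{tr}Z\le\rho\kappa^*.$$

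*Proof.* The first assertion is immediate. After a failure, every $X\in\Omega$ satisfies
$$\langle Z,X\rangle\le\langle U,X\rangle+\delta\le\lambda_1(X)+\delta\le\rho\lambda_1(X).$$
The resulting inequality extends to $K$ by homogeneity. Apply it to a solution of $(\mathscr P)$ and use $\langle Z,X\rangle\ge\lambda_n(X)\operatorname{tr}Z$. ∎

Every element of $K$ constructed below is an explicit nonnegative combination of computed solutions $Y$. If it is nonzero, division by the sum of the coefficients gives a point of $\Omega$ with the same condition number.

### 2.3. Probabilistic tools.

The following facts are used only in section 6.

PROPOSITION 2.1.

(i) *If $f$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}f\le L^2$ and $\mathbb P(|f-\mathbb Ef|\ge x)\le2e^{-x^2/(2L^2)}$ for $x>0$; see* [3].

(ii) *For $N\ge d$ and $x>0$, with probability at least $1-2e^{-x^2/2}$, all singular values of an $N\times d$ standard Gaussian matrix are within $\sqrt d+x$ of $\sqrt N$; see* [5, Theorem II.13].

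(iii) *Let $g_i$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $d\to\infty$ with $k/d\to r>1$. The empirical eigenvalue distribution of $k^{-1}\sum_{i\le k}g_ig_i^\top$ converges weakly, in probability, to a law whose support is $[(1-r^{-1/2})^2,(1+r^{-1/2})^2]$; see* [13].

## 3. Dominating matrices.

DEFINITION 3.1. *Let $R\ge1$. A matrix $B\in K$ is $R$-dominating if $\lambda_1(B)\le1$ and*
$$\langle(B+R^{-1}I)^{-1},X\rangle\le240\,n\lambda_1(X)\quad\text{for all }X\in K.$$

Such a matrix is also $R'$-dominating for $1\le R'\le R$.

PROPOSITION 3.1. *Let $m\ge1$ be an integer and $R=2^{4^m}$. An $R$-dominating matrix can be computed with at most $4nm$ queries.*

*Proof.* Say that $B$ has *quality* $\omega$ if it satisfies Definition 3.1 with $\omega$ in place of $240$. The null matrix has quality $R$. We show how to pass from quality $\omega$ to quality $36\omega^{1/4}$ with at most $4n$ queries.

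Let $B$ have quality $\omega$, and put $H=B+R^{-1}I$. Use Lemma 2.2 with $A_0=0$ and $u_0=3n$, so that $\tau=1/3$ and $u_{4n}=9n$. Write $D_t=A_t/(9n)$. For $t=1,\dots,4n$, make the query
$$\left(\frac{(H+D_{t-1})^{-1}}{9n\,\omega^{1/4}},\ U_t\right).$$
Let $X_t$ be its output if it succeeds, and stop if it fails. All the matrices $D_t$ obtained belong to $K$ and satisfy $\lambda_1(D_t)\le1$.

A success gives $\langle(H+D_{t-1})^{-1},D_t-D_{t-1}\rangle\ge\omega^{1/4}$. If all $4n$ queries succeeded, Lemma 2.1(i) would give
$$(1+\omega^{1/4})^{4n}\le\frac{\det(H+D_{4n})}{\det H}\le\Big(1+\frac{\langle H^{-1},D_{4n}\rangle}n\Big)^n\le(1+\omega)^n,$$
which is false. Thus a query fails, say at step $t$. By Lemma 2.3 and $\rho\le2$,
$$\langle(H+D_{t-1})^{-1},X\rangle\le18\,\omega^{1/4}n\lambda_1(X)\quad\text{for all }X\in K.$$
The matrix $B'=(B+D_{t-1})/2$ satisfies $\lambda_1(B')\le1$ and $B'+R^{-1}I\succeq(H+D_{t-1})/2$. It therefore has quality $36\omega^{1/4}$.

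After $m$ repetitions, the quality is at most $36^{4/3}R^{4^{-m}}=2\cdot36^{4/3}<240$. ∎

## 4. The barrier iteration.

For $a\ge0$, a symmetric matrix $C$, and $l<\lambda_n(C)$, define
$$\varphi_a(C,l)=l-a\operatorname{tr}(C-lI)^{-1}+\log\det(C-lI),\qquad\Phi_a(C)=\max_{l<\lambda_n(C)}\varphi_a(C,l).$$
The function $\varphi_a(C,\cdot)$ is strictly concave and tends to $-\infty$ at both ends of its domain. Its maximizer $l$ is therefore unique. The matrix $M=M_a(C):=C-lI$ satisfies
$$a\operatorname{tr}M^{-2}+\operatorname{tr}M^{-1}=1.\tag{1}$$

The point of the next lemma is that it requires no upper bound on the increment $Y$.

LEMMA 4.1. *Let $a\ge1$, $c\in[0,1]$, and $M=M_a(C)$. If $Y\succeq0$ and $\langle M^{-2},Y\rangle\ge c\operatorname{tr}M^{-2}$, then*
$$\Phi_{a-1}(C+Y)\ge\Phi_a(C)+c-1/a.$$

*Proof.* Put $v=\operatorname{tr}M^{-1}$, $x=\langle M^{-1},Y\rangle$, and $y=c(a-1)\operatorname{tr}M^{-2}$. By (1), $v\in[0,1]$ and $y=c(1-1/a)(1-v)\in[0,1]$. Evaluate $\varphi_{a-1}(C+Y,\cdot)$ at the maximizer of $\varphi_a(C,\cdot)$. Lemma 2.1(i) and (ii) give
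$$\Phi_{a-1}(C+Y)-\Phi_a(C)\ge v+\frac y{1+x}+\log(1+x).$$
Since $\log(1+x)\ge x/(1+x)\ge yx/(1+x)$, the right-hand side is at least $v+y\ge c(1-1/a)\ge c-1/a$. ∎

A *run at level $\alpha\ge1$* takes the following data: an $\alpha$-dominating matrix $B$, an integer $T\ge n$, a number $\eta>0$, and a pair $(A_0,u_0)$ as in Lemma 2.2 with $A_0\in K$ and $u_T\le4T$. It maintains a threshold $\theta$, initially equal to $\alpha$. With the notation of Lemma 2.2, put $C_t=\alpha(A_t+nB)$. For $t=1,\dots,T$, the run proceeds as follows.

1. Compute $M=M_{T-t+1}(C_{t-1})$.
2. Make the query $(\theta M^{-2}/\operatorname{tr}M^{-2},\,U_t)$.
3. If it fails, multiply $\theta$ by $1+\eta$ and return to step 2. If it succeeds, let $X_t$ be its output.

The output of the run is $A=A_T+nB$. By Lemma 2.3,
$$\text{a failure at threshold }\theta\text{ implies }\theta\le\rho\kappa^*.\tag{2}$$
In particular, the run terminates.

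PROPOSITION 4.1. *Let $q=\sqrt{n/T}$, and let $\theta$ be the final threshold. Then $\lambda_1(A)\le u_T+n$ and, for every $l_0\le\alpha\lambda_n(A_0)-n$,*
$$\alpha\lambda_n(A)\ge\frac\alpha\theta T+l_0-T\operatorname{tr}(\alpha A_0-l_0I)^{-1}-8q^{3/2}T.\tag{3}$$

*Proof.* The first bound follows from Lemma 2.2 and $\lambda_1(B)\le1$. The threshold never decreases, so Lemma 4.1 applies at every step with $Y=\alpha X_t$ and $c=\alpha/\theta$. Summing gives
$$\Phi_0(C_T)\ge\Phi_T(C_0)+\frac\alpha\theta T-1-\log T.\tag{4}$$

Let $H=n(\alpha B+I)$. We have both $C_0-l_0I\succeq\alpha A_0-l_0I$ and $C_0-l_0I\succeq H$. Hence
$$\Phi_T(C_0)\ge l_0-T\operatorname{tr}(\alpha A_0-l_0I)^{-1}+\log\det H.\tag{5}$$

By (1) with $a=0$, the maximizer $l$ of $\varphi_0(C_T,\cdot)$ satisfies $l\ge\lambda_n(C_T)-n\ge-n$. Thus $C_T-lI\preceq H+\alpha A_T$. Since $B$ is $\alpha$-dominating and $A_T\in K$,
$$\langle H^{-1},\alpha A_T\rangle=\frac1n\langle(B+\alpha^{-1}I)^{-1},A_T\rangle\le240\lambda_1(A_T)\le960T.$$
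With $r=T/n\ge1$, Lemma 2.1(i) now yields
$$\Phi_0(C_T)\le\alpha\lambda_n(A)+\log\det H+n\log(1+960r).\tag{6}$$

Finally, $1+\log n\le n$ and $\log961<7$, so
$$1+\log T+n\log(1+960r)\le n(8+2\log r)\le8nr^{1/4}=8q^{3/2}T.$$
Combining this with (4)–(6) proves (3). ∎

Call a run *cold* if $A_0=0$ and $u_0=n+\sqrt{nT}$. Then $u_T=T(1+q)^2\le4T$. Proposition 4.1 with $l_0=-\sqrt{nT}$ gives
$$\lambda_1(A)\le T(1+2q+2q^2),\qquad\alpha\lambda_n(A)\ge T\big(\alpha/\theta-2q-8q^{3/2}\big).\tag{7}$$

COROLLARY 4.1. *Given $\gamma\in(0,1]$ and an $\alpha$-dominating matrix, at most $\lceil256n\gamma^{-2}\rceil$ queries suffice either to conclude that $\alpha\le\rho\kappa^*$ or to find a positive definite $A\in K$ with $\kappa(A)\le e^\gamma\alpha$.*

*Proof.* Make a cold run with $T=\lceil256n\gamma^{-2}\rceil$, and stop at the first failure, in which case (2) applies. If there is no failure, then $\theta=\alpha$. Since $q\le\gamma/16$, (7) gives $\kappa(A)/\alpha\le(1+4q)/(1-4q)\le1+2\gamma/3\le e^\gamma$. ∎

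We call this procedure a *test* at level $\alpha$ with accuracy $\gamma$.

## 5. Convergence of approximate solutions.

We first locate the optimal value coarsely.

PROPOSITION 5.1. *Let $\varepsilon\in(0,1]$. With $O(n/\varepsilon+n\log\log(16\kappa^*))$ queries, one can compute numbers $1\le\alpha\le\beta$, an $\alpha$-dominating matrix $B$, and $\hat A\in K$ such that*
$$\alpha\le\rho\kappa^*,\qquad\lambda_1(\hat A)=1,\qquad\kappa(\hat A)\le\beta\le e^{\sqrt\varepsilon}\alpha.$$

*Proof.* For $m=1,2,4,8,\dots$, put $R=2^{4^m}$, compute an $R$-dominating matrix $B$, and make a test at level $R/e$ with accuracy $1$. Stop when a test returns a matrix $\hat A$. A test that returns none implies $R\le2e\kappa^*$. Thus the last $m$ is $O(\log\log(16\kappa^*))$, and this stage takes $O(nm)$ queries.

Set $\alpha=1$ and $\beta=R$. While $w:=\log(\beta/\alpha)>\sqrt\varepsilon$, make a test at level $\sqrt{\alpha\beta}$ with accuracy $\gamma=\min\{1,w/4\}$. If it returns a matrix, take that matrix as $\hat A$ and replace $\beta$ by $e^\gamma\sqrt{\alpha\beta}$. Otherwise replace $\alpha$ by $\sqrt{\alpha\beta}$. The relations $1\le\alpha\le\beta\le R$, $\alpha\le\rho\kappa^*$, and $\kappa(\hat A)\le\beta$ are preserved. In particular, the same $B$ serves in every test.

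Each test multiplies $w$ by at most $3/4$. There are $O(m)$ tests with $w>4$, each costing $O(n)$. The other tests cost $O(n/w^2)$ each, and these costs sum geometrically to $O(n/\varepsilon)$. Finally, rescale $\hat A$. ∎

### 5.1. Exact approximation.

THEOREM 5.1. *There is a deterministic algorithm which, given $n$ and $\varepsilon\in(0,1]$, accesses an admissible set $\Omega$ only through exact solutions of problems $(\mathscr L_G)$ and returns a convex combination $A$ of these solutions with*
$$\kappa(A)\le(1+\varepsilon)\kappa^*.$$
*The number of subproblems is at most*
$$\frac{16n}{\varepsilon^2}+O\Big(\frac n{\varepsilon^{3/2}}+n\log\log(16\kappa^*)\Big).\tag{8}$$
*If $\kappa^*>1$, it is also at most*
$$\frac{8n}{\varepsilon^2}+O\Big(\frac{\kappa^*}{\kappa^*-1}\cdot\frac n{\varepsilon^{7/4}}+n\log\log(16\kappa^*)\Big).\tag{9}$$

*Proof.* We keep $\rho\in[1,2]$ arbitrary and prove $\kappa(A)\le(1+\varepsilon)\rho\kappa^*$. The theorem is the case $\rho=1$.

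Apply Proposition 5.1, and then make one run at level $\alpha$ with $\eta=\varepsilon^{3/2}/4$. Its length and starting point are specified below. By (2) and $\alpha\le\rho\kappa^*$, the threshold always satisfies
$$\theta\le(1+\eta)\rho\kappa^*.\tag{10}$$
If $\theta\ge\beta$ at any time, we stop and return $\hat A$, which is accurate enough by (10). Consequently there are at most $1+\sqrt\varepsilon/\log(1+\eta)=O(1/\varepsilon)$ failures, and the total number of queries is at most
$$T+O\big(n/\varepsilon+n\log\log(16\kappa^*)\big).\tag{11}$$
It remains to treat completed runs, for which
$$1\le\theta/\alpha\le e^{\sqrt\varepsilon}\le1+2\sqrt\varepsilon.\tag{12}$$

Put $s=\varepsilon^{1/4}$, $g=1-\alpha^{-1/2}$, and $\zeta=s/g$, with $\zeta=\infty$ if $g=0$. The algorithm compares $\zeta$ with an absolute constant $c_0\in(0,1]$ chosen below.

*Case 1: $\zeta>c_0$.* Make a cold run with $T=\lceil16(1+2\sqrt\varepsilon)^6n\varepsilon^{-2}\rceil$. Then $\sqrt q\le\sqrt\varepsilon/2$ and
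$$h:=2q(1+2\sqrt\varepsilon)^2\le\frac\varepsilon{2+4\sqrt\varepsilon}.$$
By (7) and (12), $\lambda_1(A)\le T(1+h)$ and $\theta\lambda_n(A)\ge T(1-h)$. Moreover,
$$2+\varepsilon+\eta\le2+\tfrac54\sqrt\varepsilon\le(2+4\sqrt\varepsilon)(1-\sqrt\varepsilon/4),$$
so $h(2+\varepsilon+\eta)\le\varepsilon-\eta$. This is equivalent to $(1+\eta)(1+h)/(1-h)\le1+\varepsilon$, and (10) gives the required accuracy.

*Case 2: $\zeta\le c_0$.* Here we start from a multiple of $\hat A$. Each of its eigenvalues is far from at least one of the two barriers, so the barriers can share the $n$ dimensions between them.

Let $T=\lceil8(1+c_1\zeta)n\varepsilon^{-2}\rceil$, where $c_1>0$ is another absolute constant. The implied constants in the estimates leading to (15) do not depend on $c_1$: about $T$ they use only $q\le\varepsilon$. Note also that $\varepsilon\le s\le\zeta$.

Let $n_1$ be the number of eigenvalues of $\hat A$ exceeding $\alpha^{-1/2}$. Put $n_2=n-n_1$ and $q_i=\sqrt{n_i/T}$, so that $q_1+q_2\le\sqrt2\,q$. Choose
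$$A_0=s^3T\hat A,\qquad u_0=T(s^3+q_1+q^2),\qquad l_0=T(s^3-s^5-q_2-q^2).$$

All eigenvalues of $u_0I-A_0$ are at least $T(q_1+q^2)$, and $n_2$ of them are at least $Ts^3g$. Therefore
$$\tau\le q_1+\frac{q^2}{s^3g}\le q_1+\varepsilon\zeta.$$
For small $c_0$ we have $\tau\le2\varepsilon\le1/2$, so $1/(1-\tau)\le1+\tau+2\tau^2$. It follows that
$$u_T+n\le T\big(1+s^3+2q_1+O(\varepsilon\zeta)\big)\le4T.\tag{13}$$
Thus the data of the run are valid, and the middle expression in (13) bounds $\lambda_1(A)$.

Next, $\alpha\lambda_n(\hat A)\ge\alpha/\beta\ge1-s^2$. All eigenvalues of $\alpha A_0-l_0I$ are therefore at least $T(q_2+q^2)\ge n$. In addition, $n_1$ of them are at least $Ts^3(\alpha^{1/2}-1)\ge Ts^3g$. Hence $\operatorname{tr}(\alpha A_0-l_0I)^{-1}\le q_2+\varepsilon\zeta$. Since $s^5$, $q^2$, and $q^{3/2}$ are at most $\varepsilon\zeta$, (3) gives
$$\alpha\lambda_n(A)\ge T\big(\alpha/\theta+s^3-2q_2-O(\varepsilon\zeta)\big).$$
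Multiplying by $\theta/\alpha\in[1,1+2s^2]$ and using $q_2s^2\le\varepsilon\zeta$, we obtain
$$\theta\lambda_n(A)\ge T\big(1+s^3-2q_2-O(\varepsilon\zeta)\big).\tag{14}$$

By (13) and (14), $\kappa(A)\le\theta\big(1+2q_1+2q_2+O(\varepsilon\zeta)\big)$. Now use (10) and $\eta\le\varepsilon\zeta$. There are absolute constants $c_2>0$ and $c_3\in(0,1]$, independent of $c_1$, such that for $\zeta\le c_3$ all the preceding estimates hold and
$$\kappa(A)\le\rho\kappa^*\big(1+2\sqrt2\,q+c_2\varepsilon\zeta\big).\tag{15}$$
Take $c_1=4c_2$ and $c_0=\min\{c_3,1/c_1\}$. Since $(1+x)^{-1/2}\le1-x/4$ on $[0,1]$,
$$2\sqrt2\,q\le\varepsilon(1+c_1\zeta)^{-1/2}\le\varepsilon-c_2\varepsilon\zeta.$$
So (15) gives the required accuracy.

*The number of subproblems.* In Case 2, $T\le16n\varepsilon^{-2}+1$. Thus (11) implies (8) in both cases.

Now let $\chi=1-1/\kappa^*>0$. If $s>c_0\chi/4$, then $\varepsilon^{-2}=O(\varepsilon^{-7/4}/\chi)$, and (9) follows from (8). Otherwise $\sqrt\varepsilon\le\chi/2\le\frac12\log\kappa^*$. Since $\beta\ge\kappa(\hat A)\ge\kappa^*$, this gives $\alpha\ge\sqrt{\kappa^*}$ and
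$$g\ge1-(1-\chi)^{1/4}\ge\chi/4.$$
Hence $\zeta\le4s/\chi\le c_0$. The algorithm is in Case 2, with $T\le8n\varepsilon^{-2}+O(n\varepsilon^{-7/4}/\chi)$, and (11) proves (9). ∎

### 5.2. Inexact approximation.

The tolerance needed in the subproblems depends neither on $n$ nor on $\kappa^*$.

THEOREM 5.2. *Let $\Omega$ be admissible, $\mu=\min_\Omega\lambda_1$, $\varepsilon\in(0,1]$, and $\delta\in[0,\mu]$. Suppose that the algorithm of Theorem 5.1 receives arbitrary $\delta$-solutions of its subproblems. Then the bounds on the number of subproblems in that theorem still hold, and the output $A\in\Omega$ satisfies*
$$\kappa(A)\le(1+\varepsilon)(1+\delta/\mu)\kappa^*.$$
*If $A^{(k)}$ are outputs for such parameters $\varepsilon_k\to0$ and $\delta_k\to0$, then $(A^{(k)})$ has cluster points, and all of them are global solutions of $(\mathscr P)$.*

*Proof.* The first assertions were proved above with $\rho=1+\delta/\mu$. Cluster points exist by compactness. Any such point $\bar A\in\Omega$ is nonzero and satisfies $\lambda_1(\bar A)\le\kappa^*\lambda_n(\bar A)$ by continuity of the eigenvalues. ∎

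## 6. Lower bounds.

An *$\varepsilon$-method* in dimension $n$ is a deterministic procedure whose only access to $\Omega$ is through exact solutions of problems $(\mathscr L_G)$ of its choice. For every admissible $\Omega$, and however ties in the subproblems are resolved, it must stop and return $A\in\Omega$ with $\kappa(A)\le(1+\varepsilon)\kappa^*$. Its cost on $\Omega$ is the number of subproblems under the worst resolution of ties. This definition covers any deterministic scheme that reaches this accuracy by treating $(\mathscr P_p)$, or the program of [12], through linear minimization over $\Omega$.

We need a static counterpart of the lower bound of Srivastava and Trevisan for online sparsification [15, Theorem 1.3]. As in their proof, arbitrary weights are compared with equal weights and then with the Marchenko–Pastur law. The lemma is auxiliary, and we claim no priority for it. Put $\Gamma(r)=\big((\sqrt r+1)/(\sqrt r-1)\big)^2$.

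LEMMA 6.1. *Let $r>1$ and $1\le\gamma<\Gamma(r)$. For all large $d$, there are nonzero vectors $v_1,\dots,v_N\in\mathbb R^d$ with $N^{-1}\sum_iv_iv_i^\top=I$ such that every convex combination of at most $k=\lceil rd\rceil$ of the matrices $v_iv_i^\top$ has condition number greater than $\gamma$.*

*Proof.* Constants in this proof may depend on $r$ and $\gamma$. Choose $\gamma'\in(\gamma,\Gamma(r))$ and numbers
$$(1-r^{-1/2})^2<b_1<b_0<t_0<t_1<(1+r^{-1/2})^2\quad\text{with}\quad t_0>\gamma'b_0.$$
Let $N=d^2$, let $g_1,\dots,g_N$ be independent standard Gaussian vectors, and put $S=N^{-1}\sum_ig_ig_i^\top$. By Proposition 2.1(i) and (ii), with probability tending to one,
$$\kappa(S)\le\gamma'/\gamma\qquad\text{and}\qquad d/2\le\|g_i\|^2\le2d\quad\text{for all }i.\tag{16}$$
A *weight* will mean a probability vector $w\in\mathbb R^N$ with at most $k$ nonzero entries. Write $W(w)=\sum_iw_ig_ig_i^\top$.

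The limit law in Proposition 2.1(iii) gives positive mass to $(-\infty,b_1)$ and to $(t_1,\infty)$. Fix $\xi>0$ smaller than both masses, and let $j=\lceil\xi d\rceil$. Denote by $f_+(w)$ and $f_-(w)$ the means of the $j$ largest and the $j$ smallest eigenvalues of $W(w)$. If $\bar w$ is uniform on $k$ indices, then $f_+(\bar w)\ge t_1$ and $f_-(\bar w)\le b_1$ with probability tending to one. Both functions are nonnegative, and $f_-(\bar w)\le\operatorname{tr}W(\bar w)/d$ is bounded in $L^2$. Hence
$$\mathbb Ef_+(\bar w)\ge t_1-o(1),\qquad\mathbb Ef_-(\bar w)\le b_1+o(1).\tag{17}$$
On the weights supported in a fixed set of $k$ indices, $\mathbb Ef_+$ is convex, $\mathbb Ef_-$ is concave, and both are invariant under permutations. Averaging over permutations shows that (17) holds uniformly for all deterministic weights.

Let $\Xi$ be the matrix with rows $g_i^\top$. The numbers $\sqrt{f_+(w)}$ and $\sqrt{f_-(w)}$ are the maximum and the minimum of $j^{-1/2}\|\operatorname{diag}(w)^{1/2}\Xi P\|_F$ over orthogonal projectors $P$ of rank $j$. They are therefore Lipschitz in $\Xi$ with constant $(\max_iw_i/j)^{1/2}$. If $\max_iw_i\le5\gamma'/d$, this constant is $O(1/d)$. By (17) and both parts of Proposition 2.1(i), there is $c>0$ such that, for large $d$ and each such weight,
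$$\lambda_1(W(w))>t_0\quad\text{and}\quad\lambda_d(W(w))<b_0\tag{18}$$
with probability at least $1-4e^{-cd^2}$.

There are at most $N^k(d^3+1)^k=e^{O(d\log d)}$ weights with entries in $d^{-3}\mathbb Z$. For large $d$, we can thus fix a realization satisfying (16), and satisfying (18) for all such weights with $\max_iw_i\le5\gamma'/d$.

Suppose that some weight $w$ has $\kappa(W(w))\le\gamma'$. By (16),
$$w_id/2\le\lambda_1(W(w))\le\gamma'\operatorname{tr}W(w)/d\le2\gamma',$$
so $w_i\le4\gamma'/d$. Round the nonzero entries up or down to multiples of $d^{-3}$, preserving their sum. The resulting weight $w'$ satisfies (18), and $\|W(w)-W(w')\|\le2kd^{-2}\to0$. Since $t_0>\gamma'b_0$, this is a contradiction for large $d$.

Finally, put $v_i=S^{-1/2}g_i$ and use $\kappa(S^{-1/2}W(w)S^{-1/2})\ge\kappa(W(w))/\kappa(S)>\gamma$. ∎

THEOREM 6.1. *For every $\varepsilon\in(0,1]$ there is $n_0(\varepsilon)$ with the following property. For all $n\ge n_0(\varepsilon)$ and $c\ge1$, there is an admissible polytope with $\kappa^*=c$ on which every $\varepsilon$-method has cost greater than $16n\varepsilon^{-2}$ if $c=1$, and greater than $8n\varepsilon^{-2}$ if $c>1$.*

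*Proof.* Since $\Gamma(16\varepsilon^{-2})>(1+\varepsilon/2)^2>1+\varepsilon$, we can choose $r>16\varepsilon^{-2}$ with $\Gamma(r)>1+\varepsilon$. Apply Lemma 6.1 with $\gamma=1+\varepsilon$. If $c=1$, take $d=n$ and $Q_i=v_iv_i^\top$. If $c>1$, take $d=\lfloor n/2\rfloor$ and the block diagonal matrices
$$Q_i=\operatorname{diag}\big(v_iv_i^\top,\ c\,v_iv_i^\top\big),$$
with an additional diagonal entry $\|v_i\|^2/d$ when $n$ is odd. In all cases $\kappa(\sum w_iQ_i)=c\,\kappa(\sum w_iv_iv_i^\top)$ for every probability vector $w$. Hence $\Omega=\operatorname{co}\{Q_i\}$ is admissible and has $\kappa^*=c$.

Answer every subproblem with one of the $Q_i$. Suppose that a method stops after at most $\lceil rd\rceil$ subproblems and returns $A$. Let $\Omega'$ be the convex hull of the answers, or $\{Q_1\}$ if there were none. For every positive definite $Y\in\Omega$, the same answers are valid for the admissible set $\operatorname{co}(\Omega'\cup\{Y\})$, so this set contains $A$. Letting $Y$ tend to a point of $\Omega'$ shows that $A\in\Omega'$. Lemma 6.1 then gives $\kappa(A)>(1+\varepsilon)c$, a contradiction.

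The cost therefore exceeds $rd$, which is at least the stated bound for large $n$. ∎

Theorems 5.1 and 6.1 determine the leading constant.

COROLLARY 6.1. *For $c\ge1$, let $\mathcal N(n,\varepsilon,c)$ be the least worst-case cost of an $\varepsilon$-method on admissible sets with $\kappa^*=c$. Then*
$$\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\frac{\varepsilon^2\mathcal N(n,\varepsilon,c)}n=\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\frac{\varepsilon^2\mathcal N(n,\varepsilon,c)}n=\begin{cases}16&\text{if }c=1,\\ 8&\text{if }c>1.\end{cases}$$

Finally, for fixed $n$ and $\varepsilon$, the doubly logarithmic dependence on $\kappa^*$ cannot be improved.

PROPOSITION 6.1. *Let $n\ge2$, $\varepsilon\in(0,1]$, and let $m\ge1$ be an integer. Every $\varepsilon$-method has cost at least $\log_3(m+1)$ on some admissible polytope with $\kappa^*\le4^m$.*

*Proof.* Define
$$P_{-1}=\tfrac128^{-m}\operatorname{diag}(1,\dots,1,0),\qquad P_j=8^{-j}\operatorname{diag}(1,\dots,1,4^{j-m})\quad(0\le j\le m).$$
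For $0\le J\le m$, the set $\Omega_J=\operatorname{co}\{P_{-1},P_0,\dots,P_J\}$ is admissible and has optimal value $4^{m-J}$. An $\varepsilon$-method must give different outputs on these $m+1$ sets. It therefore suffices to show that, for each $G$, at most three of the $P_j$ provide valid answers for all $J$.

For suitable $a$ and $b$, the values $f(j)=\langle G,P_j\rangle$ are $f(-1)=8^{-m}a/2$ and $f(j)=8^{-j}(a+4^jb)$ for $j\ge0$.

If $a\le0$, then $f(j)\ge2^{-j}f(0)\ge\min\{f(0),f(-1)\}$ for $j\ge0$. The indices $-1$ and $0$ suffice.

If $a>0$, let $j_0$ be the least $j\in\{0,\dots,m\}$ with $4^jb\le-a/2$, or $m+1$ if there is none. For $0\le j<j_0$, we have $f(j)>8^{-j}a/2\ge f(-1)$. For $j_0<j<m$, we have $4^jb\le-2a$, and so
$$f(j+1)-f(j)=8^{-j}\big(-\tfrac78a-\tfrac124^jb\big)>0.$$
The indices $-1$, $j_0$, and $j_0+1$ suffice. ∎

## 7. Conclusion.

On every admissible set, a global solution of $(\mathscr P)$ can be approximated by convex combinations of exact or inexact solutions of linear subproblems. The number of subproblems is linear in $n$, and our bounds on it depend on $\Omega$ only through $\kappa^*$. For deterministic methods, with $\kappa^*$ fixed, $n\to\infty$, and then $\varepsilon\to0$, the optimal worst-case count is asymptotic to $8n\varepsilon^{-2}$ when $\kappa^*>1$ and to $16n\varepsilon^{-2}$ when $\kappa^*=1$.

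We have not determined whether the term $\log\log\kappa^*$ must be multiplied by $n$. Our lower bounds do not address randomized methods, and we have not analyzed rounding errors outside the subproblems.
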